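# GROWTH OF THE LIPSCHITZ CONSTANT OF SOLUTION SELECTIONS TO PARAMETRIC AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Key words.** Affine variational inequalities, polyhedral multifunctions, continuous solution selection, Lipschitz constant

**AMS subject classifications.** 90C33, 90C31, 54C65

**Abstract.** Consider an affine variational inequality (AVI) whose matrices are fixed and whose vectors depend affinely on $k$ parameters, and suppose that its solution map has a continuous selection on its domain. We ask how small the Lipschitz constant of a selection can be on a parameter ball of radius $R$. There are only two possibilities. Either a piecewise affine selection exists on the whole domain, or the least constant has exact order $R^{1/j}$ for an integer $j$ with $1\le j\le k-1$, and one selection attains this order on all large balls. The result requires no monotonicity and holds for every polyhedral multifunction with a continuous selection. Each of these exponents occurs for a linear complementarity problem with a fixed triangular $P_0$-matrix in which only the lower bounds move. For convex solution sets, the only possible growth is linear. There is no growth if the matrix is symmetric or positive semidefinite, the constant term is fixed, and the selection is defined for all feasible right-hand sides.

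## 1. Introduction.

In a hierarchical game, one would like to replace the equilibrium conditions of the followers by a single-valued response function of the leaders' decisions. With this application in mind, Han and Pang [7] studied continuous selections of solutions of parametric variational inequalities whose solutions need not be unique. Their affine results cover linear complementarity problems (LCPs) with hidden Z-matrices and affine variational inequalities (AVIs) with positive semidefinite-plus matrices. In both cases the selection is piecewise affine, so that Lipschitz continuity comes at no extra cost.

This leads to a question about affine problems in general. *If a continuous selection exists, how sensitive to the parameters does it have to be?* We measure the sensitivity by the least Lipschitz constant of a selection on a parameter ball of radius $R$. In the game, this is the steepness that every response function must have when the leaders' decisions are allowed to be of size $R$.

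The constant can be unbounded. If a solution component must equal $0$ for $p_1<0$ and must equal $p_2$ for $p_1>1$, then every selection has slope at least $R$ somewhere. Since all the data are linear, one might expect bounded and linear growth to be the only possibilities. We show that square roots, cube roots and all higher roots occur as well, and that nothing else does. In particular, growth of order $\log R$, $R^{2/3}$ or $R^2$ is impossible.

## 2. A Summary of the Literature.

We first fix the terminology. The symbol $\|\cdot\|$ denotes the maximum norm, $\mathbb B_R$ is the closed ball of radius $R$ about the origin, and $[s]_+\triangleq\max\{s,0\}$. With $P(b,A)\triangleq\{x\mid Ax\le b\}$, the set $\mathrm{SOL}(q,Q,P(b,A))$ consists of all $\bar x\in P(b,A)$ such that
$$(x-\bar x)^\top(q+Q\bar x)\ge0,\qquad\forall\,x\in P(b,A).$$

**Definition 2.1.** Let $\Gamma:\mathbb R^k\rightrightarrows\mathbb R^n$ have domain $D\triangleq\{p\mid\Gamma(p)\ne\emptyset\}$.

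- $\Gamma$ is a *polyhedral multifunction* if its graph is a finite union of closed convex polyhedra.
- A *selection* on $D'\subseteq D$ is a function $\gamma$ with $\gamma(p)\in\Gamma(p)$ for all $p\in D'$.
- A selection is *piecewise affine* if it is the restriction of a continuous function on $\mathbb R^k$ that agrees at each point with one of finitely many affine functions. Such a function is Lipschitz continuous.
- $\Lambda(R)$ is the infimum of the Lipschitz constants of the selections on $D\cap\mathbb B_R$. □

We write $\Lambda(R)\asymp R^\alpha$ if $\Lambda(R)/R^\alpha$ lies between two positive constants for all large $R$.

If $q$ and $b$ are affine in $p$, then $p\mapsto\mathrm{SOL}(q(p),Q,P(b(p),A))$ is a polyhedral multifunction [4, 13]. So is its restriction to any finite union of polyhedra. We use two classical facts about a fixed matrix $H$.

- **(F1)** There is a constant $c$ such that $\mathrm{dist}(x,P(d,H))\le c\,\|[Hx-d]_+\|$ for all $x$ and all $d$ with $P(d,H)\neq\emptyset$. This is Hoffman's error bound [8].
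- **(F2)** A single-valued polyhedral multifunction with convex domain is Lipschitz continuous [4]. In particular, the point of $P(d,H)$ of least Euclidean norm is Lipschitz continuous in $d$ on the set where it exists.

Robinson [13] proved that a polyhedral multifunction is upper Lipschitz continuous at each point. Two-sided Lipschitz properties of the whole map were studied in [3, 6]. These properties concern all solutions and can fail even when a good selection exists. The selection results in [2, 7] identify classes of problems for which $\Lambda$ is bounded. Recent work treats local selections for ball-constrained quadratic programs [15] and the hardness of computing the Lipschitz constant of a strictly convex parametric quadratic program [9].

For general set-valued maps, Michael's theorem [11] requires lower semicontinuity and convex values. Aschenbrenner and Thamrongthanyalak [1] gave semilinear versions of this theorem and of Tietze's extension theorem. Sokantika and Thamrongthanyalak [14] showed that a definable map with a continuous selection has a definable continuous one, provided that the components of its values are convex or that there is only one parameter or one variable. Fefferman and Shvartsman [5] determined the best Lipschitz constant, up to a factor, from subsets of bounded cardinality when the values are compact convex sets of bounded dimension. Affine values are treated in [12]. We know of no earlier result that classifies the growth of $\Lambda$.

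Two ingredients of our proof have clear predecessors. The use of least-norm points of polyhedra with fixed normals follows [7]. The passage from a continuous to a piecewise affine selection on a *bounded* set is in the spirit of stratified simplicial approximation. In particular, Melikhov [10] chooses scales skeleton by skeleton, and truncates conical coordinates, to replace topological lifts of piecewise linear maps by piecewise linear lifts. We need a quantitative version of this construction that also controls directions at infinity.

## 3. Our Contributions.

The results of this paper are as follows.

- **Fractional growth for LCPs:** For each integer $j\ge1$ we construct an LCP with a fixed $P_0$-matrix and moving lower bounds that has a continuous selection and satisfies $\Lambda(R)\asymp R^{1/j}$. Only $j+1$ of the bounds need to move (Proposition 4.1).

- **The growth law:** A polyhedral multifunction of $k$ parameters with a continuous selection on its domain either has a piecewise affine selection there or satisfies $\Lambda(R)\asymp R^{1/j}$ for an integer $j\in\{1,\dots,k-1\}$ (Theorem 5.6). The main step is a self-improvement property: a sufficiently small multiple of $R^{1/j}$ as a Lipschitz constant on *one* ball yields the order $R^{1/(j+1)}$ on *all* balls.

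- **Role of convexity:** If, in addition, the values are convex, as they are for a monotone AVI, then $j=1$ is the only possibility. It occurs for a skew-symmetric matrix (Proposition 6.1 and Example 6.2).

- **Role of unrestricted right-hand sides:** In the setting of [7, Theorem 5.6], $q$ is fixed and $b$ ranges over all feasible right-hand sides. In this setting, a continuous selection implies a piecewise affine one whenever $Q$ is symmetric or positive semidefinite (Proposition 6.3). Proposition 4.1 shows that this fails for $P_0$-matrices.

## 4. A Family of LCPs with Fractional Growth.

The AVI with $A=-I$ and $b=-l$ is the complementarity problem
$$0\le\zeta-l\ \perp\ q+Q\zeta\ge0.\tag{4.1}$$
We regard $l$ as the parameter.

**PROPOSITION 4.1.** For every integer $j\ge1$ there exist a vector $q$ and a strictly lower triangular matrix $Q$, both with entries in $\{0,\pm1\}$, such that (4.1) has a continuous solution selection defined for all $l$, and $\Lambda(R)\asymp R^{1/j}$. The same is true when $l$ is restricted to a suitable coordinate subspace of dimension $j+1$.

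*Proof.* Consider the following system. Its parameters are $p=(p_0,\dots,p_j)$ and $p'=(p'_1,\dots,p'_j)$, and its unknowns are $x,y$, indexed like $p$, and $z,w$, indexed like $p'$:
$$\begin{gathered}0\le x-p\perp y\ge0,\qquad 0\le z-p'\perp w\ge0,\\ 0\le x_0-\sum_{i=1}^jz_i\le1,\qquad x_i\ge0,\quad w_i\ge x_i-y_{i-1}\quad(1\le i\le j).\end{gathered}\tag{4.2}$$

**Step 1 (Reduction to (4.2)):** Put $u=(x,z)$ and $\omega=(y,w)$, and write the second line of (4.2) as $g^0+Bu+B'\omega\ge0$. Let $\zeta=(\omega^+,\omega^-,u,\nu)$ have lower bounds $l=(l^+,l^-,(p,p'),l^\nu)$, and define
$$q+Q\zeta\triangleq\big(\,0,\ 0,\ \omega^+-\omega^-,\ g^0+Bu+B'(\omega^+-\omega^-)\,\big).$$
The pair $(q,Q)$ has the stated form. A solution of (4.1) gives a solution of (4.2) through $\omega=\omega^+-\omega^-$. Conversely, a solution of (4.2) gives one of (4.1) through
$$\nu=l^\nu,\qquad\omega^-=\max\{l^-,\,l^+-\omega\},\qquad\omega^+=\omega^-+\omega.$$
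Both correspondences are Lipschitz continuous. It therefore suffices to prove a lower bound for (4.2) with $p'=0$ and an upper bound for all $(p,p')$.

**Step 2 (Lower bound):** Let $p'=0$, and suppose that a selection on $\|p\|\le R$ has Lipschitz constant at most $\lambda\ge1$. All components of $x$ are nonnegative, so $p_i<0$ forces $y_i=0$. Hence $y_i\le\lambda p_i$ whenever $p_i\ge0$.

Suppose that $2(2\lambda)^j\le R$, and take $p_i=2(2\lambda)^i$ for all $i$. Then $\sum_iz_i\ge x_0-1\ge1$, so $w_i=0$ for some $i\ge1$. This gives
$$p_i\le x_i\le y_{i-1}\le\lambda p_{i-1}=p_i/2,$$
a contradiction. Thus $\lambda>\frac12(R/2)^{1/j}$.

**Step 3 (Upper bound):** Put
$$\lambda=(1+\|(p,p')\|)^{1/j},\qquad g=p_0-\sum_ip'_i,\qquad\pi_0=[g]_+,\qquad\pi_i=[p_i]_+\quad(i\ge1).$$
Define $x_0=p_0+[-g]_+$ and $y_i=2\lambda\pi_i$ for $0\le i\le j$. For $i\ge1$, define
$$\begin{gathered}x_i=\pi_i,\qquad w_i=[x_i-y_{i-1}]_+,\qquad e_i=[y_{i-1}-x_i]_+,\\ z_i=p_i'+\min\{[g-1]_+,\,e_1+\dots+e_i\}-\min\{[g-1]_+,\,e_1+\dots+e_{i-1}\}.\end{gathered}$$
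We have $0\le z_i-p_i'\le e_i$ and $e_iw_i=0$. The only condition in (4.2) that is not immediate is that
$$x_0-\sum_iz_i=[g]_+-\min\Big\{[g-1]_+,\,\sum_ie_i\Big\}$$
belongs to $[0,1]$. This is clear if $g\le1$. If $g>1$, then $\pi_j<\lambda^j\pi_0$, so there is a first index $i\ge1$ with $\pi_i\le\lambda\pi_{i-1}$. For this index, $\pi_{i-1}\ge\pi_0$ and $e_i\ge\lambda\pi_{i-1}\ge g$. The displayed quantity then equals $1$.

The products $\lambda\pi_i$ have Lipschitz constant $O(R^{1/j})$ on $\mathbb B_R$. All the other operations are fixed piecewise affine maps, so the selection has the same property. □

## 5. The Growth Law for Polyhedral Multifunctions.

Let $\Gamma:\mathbb R^k\rightrightarrows\mathbb R^n$ have nonempty domain $D$, and let its graph be the union of the nonempty polyhedra
$$G_i=\{(p,x)\mid B_ip+H_ix\le d_i\},\qquad i=1,\dots,r.$$
The idea is to record only which polyhedron a selection uses at each parameter. In suitable coordinates, the Lipschitz constant becomes a condition on this record that involves only comparisons of sizes. Such a condition can be transported by a nonlinear change of scale.

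### 5.1. Coordinates and labelings.

For $\xi=(p,h)$ in the half-space $\mathcal H\triangleq\mathbb R^k\times\mathbb R_+$ and $I\subseteq\{1,\dots,r\}$, define
$$\begin{aligned}\mathrm{res}_i(\xi,x)&\triangleq\|[B_ip+H_ix-hd_i]_+\|,\\ K_I&\triangleq\{\xi\in\mathcal H\mid\exists\,x\text{ with }\mathrm{res}_i(\xi,x)=0\ \ \forall\,i\in I\}.\end{aligned}$$
Each $K_I$ is a convex polyhedral cone. The set $K\triangleq\bigcup_iK_{\{i\}}$ is the closure of the set of positive multiples of points of $D\times\{1\}$.

Fix a finite simplicial fan $\Sigma$ covering $\mathcal H$ such that every $K_I$ is a union of its cones. To obtain one, cut $\mathcal H$ by the coordinate hyperplanes and by all hyperplanes defining the $K_I$, and triangulate. Let $a_v$, $v\in V$, generate the rays of $\Sigma$. We scale them so that the last coordinate is $1$ (for $v\in V_0$) or $0$ (for $v\in V_\infty$), and we identify each cone with its index set $\tau\subseteq V$.

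Every $\xi\in\mathcal H$ has a unique representation $\xi=\sum_vt_v(\xi)a_v$ with $t(\xi)\ge0$ supported on a cone of $\Sigma$. The map $t(\cdot)$ is continuous and piecewise linear and has a linear left inverse. Hence it is bi-Lipschitz. Call $I$ *compatible at* $v$ if $a_v\in K_I$. This property passes to subsets of $I$. Since $K_I$ is convex and a union of cones of $\Sigma$,
$$\xi\in K_I\iff I\text{ is compatible at every }v\in\operatorname{supp}t(\xi).\tag{5.1}$$

Let $\Delta$ be the family of cones of $\Sigma$ contained in $K$. Every maximal member of $\Delta$ meets $V_0$, because the points with $h>0$ are dense in $K$. The map $p\mapsto t(p,1)$ identifies $D$ with
$$E\triangleq\Big\{t\in\mathbb R^V_+\ \Big|\ \operatorname{supp}t\in\Delta,\ \sum_{v\in V_0}t_v=1\Big\}.$$
Put $\rho(t)\triangleq\max\{1,\|t\|\}$, which is comparable to $1+\|p\|$. For $R\ge1$, put $E_R\triangleq\{t\in E\mid\rho(t)\le R\}$. The corresponding set $D_R\subseteq D$ lies in $\mathbb B_{\kappa R}$, where $\kappa\triangleq\sum_v\|a_v\|$.

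A *labeling* of $E'\subseteq E$ is any function $\ell:E'\to\{1,\dots,r\}$. For a selection $\gamma$ and $t=t(p,1)$, put
$$J(t)\triangleq\{i\mid(p,\gamma(p))\in G_i\}.$$
We call $\ell$ a *labeling of* $\gamma$ if $\ell(t)\in J(t)$ throughout. Given a function $L:E'\to[1,\infty)$, possibly constant, we say that a labeling $\ell$ is *$L$-regular* if, for all $t\in E'$ and $v\in\operatorname{supp}t$,
$$\{\,\ell(s)\mid s\in E',\ \|s-t\|<t_v/L(t)\,\}\quad\text{is compatible at }v.\tag{5.2}$$

Below, $c,c',c''$ denote positive constants that depend only on the polyhedra $G_i$ and on $\Sigma$.

### 5.2. The three steps of the proof.

**Step 1 (Regular labelings and Lipschitz selections):** The first two lemmas show that regularity measures the Lipschitz constant.

**LEMMA 5.1.** There is a constant $\kappa_1\ge1$, independent of $R$ and $\lambda$, with the following property. If $\gamma$ is a selection on $D_R$ with Lipschitz constant at most $\lambda$, then every labeling of $\gamma$ is $\kappa_1(1+\lambda)$-regular.

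*Proof.* Let $t=t(p,1)$ and $L=\kappa_1(1+\lambda)$, and let $I$ be the set in (5.2). The Lipschitz property gives
$$\mathrm{res}_i((p,1),\gamma(p))\le c(1+\lambda)\,t_v/L=c\,t_v/\kappa_1,\qquad\forall\,i\in I.$$
Apply (F1) to the homogeneous system in $(\xi,x)$ that defines $K_I$. It yields $\xi'\in K_I$ with $\|t(\xi')-t\|\le c't_v/\kappa_1$. If $\kappa_1>c'$, then $t_v(\xi')>0$, and $I$ is compatible at $v$ by (5.1). □

**LEMMA 5.2.** Let $0<\alpha\le1$. If $E$ has a $C\rho^\alpha$-regular labeling for some $C\ge1$, then $\Gamma$ has a selection $\gamma$ on $D$ such that, for some $C'$,
$$\|\gamma(p)-\gamma(p')\|\le C'\,(1+\|p\|+\|p'\|)^\alpha\,\|p-p'\|,\qquad\forall\,p,p'\in D.\tag{5.3}$$

*Proof.* Write $L=C\rho^\alpha$. For each label $i$ that occurs, put
$$f_i(t)\triangleq L(t)\,\mathrm{dist}(t,\ell^{-1}(i)).$$
Fix $\xi=(p,1)$ and $t=t(\xi)$, and number these labels so that $f_1(t)\ge\dots\ge f_N(t)=0$. Let $I_\nu=\{\nu,\dots,N\}$.

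If $t_v>f_\nu(t)$, then $I_\nu$ is compatible at $v$ by (5.2). Setting all other coordinates of $t$ to zero gives, by (5.1), a point of $K_{I_\nu}$ whose distance from $\xi$ is at most $\kappa f_\nu(t)$. Therefore each of the systems
$$(S_\nu):\qquad\mathrm{res}_i(\xi,x)\le c\,f_\nu(t),\quad i\in I_\nu,$$
has a solution $x$. A solution of $(S_\nu)$ violates $(S_{\nu+1})$ by at most $cf_\nu(t)$. By (F1), we can successively choose solutions $x^\nu$ of $(S_\nu)$ with $\|x^{\nu+1}-x^\nu\|\le c'f_\nu(t)$. Then $\|x^N-x^i\|\le rc'f_i(t)$, and so $\mathrm{res}_i(\xi,x^N)\le c''f_i(t)$ for every $i$. This shows that the polyhedron
$$\{x\mid H_ix\le d_i-B_ip+c''f_i(t(p,1))\,\mathbf 1\ \text{ for all occurring labels }i\}$$
is nonempty. It lies in $\Gamma(p)$, since one of the $f_i$ vanishes. Let $\gamma(p)$ be its least-norm point.

By (F2), it remains to estimate the variation of $f_i$. The distance to $\ell^{-1}(i)$ is $1$-Lipschitz and is at most $C_1\rho$ for some constant $C_1$. If $\rho(t)\le\rho(s)$, then $\rho(s)^\alpha-\rho(t)^\alpha\le\rho(t)^{\alpha-1}\|s-t\|$. Hence
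$$|f_i(s)-f_i(t)|\le C(1+C_1)\,\rho(s)^\alpha\,\|s-t\|,$$
which proves (5.3). □

**Step 2 (Self-improvement):** We now compress all of $E$ into one bounded set $E_R$. The compression is a staircase that is flat on $j+1$ ranges of scales. The extra range accounts for the improvement from $1/j$ to $1/(j+1)$.

**LEMMA 5.3.** Let $j\ge0$ be an integer, let $L\ge1$ be a constant, and let $R\ge(2L)^j$. If $E_R$ has an $L$-regular labeling $\ell$, then $E$ has a $C\rho^{1/(j+1)}$-regular labeling for some $C$.

*Proof.* Put $M=2L$. For $\theta\ge M$ and $u\ge0$, define
$$\Phi_\theta(u)\triangleq\max_{0\le i\le j}M^i\min\{u/\theta^i,\,1\}.$$
This function has the following properties:

- (a) $\Phi_\theta(u)=u$ for $u\le1$, and $\min\{u,1\}\le\Phi_\theta(u)\le M^j$ for all $u$;
- (b) $\Phi_\theta$ is nondecreasing, and $|\Phi_\theta(u)-\Phi_\theta(u')|\le\Phi_\theta(|u-u'|)$;
- (c) $\Phi_\theta(u/\theta)\le\Phi_\theta(u)/M$ for $u\le\theta^{j+1}/M$;
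- (d) $|\Phi_\theta(u)-\Phi_{\theta'}(u)|\le jM^j\,|\log\theta-\log\theta'|$.

Properties (a) and (d) are immediate. Property (b) holds because every term of the maximum is nondecreasing and subadditive. For (c), note that $M\Phi_\theta(u/\theta)$ is the same maximum taken over $1\le i\le j+1$. The new term is dominated by the term $i=j$, since $Mu/\theta^{j+1}\le\min\{u/\theta^j,1\}$.

Put $\theta(t)\triangleq M\rho(t)^{1/(j+1)}$, and define $\phi_v(t)\triangleq\Phi_{\theta(t)}(t_v)$ for $v\in V$. By (a), the map $\phi$ preserves supports and the coordinates indexed by $V_0$, and it sends $E$ into $E_R$. We claim that $\ell\circ\phi$ is $2M^j\theta(\cdot)$-regular.

Fix $t\in E$ and $v\in\operatorname{supp}t$, and write $\theta=\theta(t)$ and $\rho=\rho(t)$. Let $s\in E$ satisfy $\|s-t\|<t_v/(2M^j\theta)$. Then $\|s-t\|\le\rho/2$, so $|\log\rho(s)-\log\rho|\le2\|s-t\|/\rho$. By (b) and (d),
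$$\|\phi(s)-\phi(t)\|\le\Phi_\theta(\|s-t\|)+\frac{2M^j\|s-t\|}{\rho}<\Phi_\theta(t_v/\theta)+\frac{t_v}{\theta\rho}.$$
Since $t_v\le\rho\le\theta^{j+1}/M$, property (c) bounds the first term on the right by $\phi_v(t)/M$. Since $t_v/\rho\le\min\{t_v,1\}$, property (a) gives the same bound for the second term. Thus
$$\|\phi(s)-\phi(t)\|<\phi_v(t)/L.$$
The regularity of $\ell$ at $\phi(t)$ now proves the claim. □

**Step 3 (Piecewise affine selections):** This step starts the improvement process and shows where it ends. It rests on a rounding construction.

Suppose that a number $\varepsilon_\tau\in(0,1)$ is given for each nonempty $\tau\in\Delta$. Put $m_\tau\triangleq1$ if $|\tau|=1$, and otherwise $m_\tau\triangleq\min_{\emptyset\ne\tau'\subsetneq\tau}\varepsilon_{\tau'}^{\,|\tau|-1}$. Define the compact set
$$Y_\tau\triangleq\{y\in\mathbb R^V_+\mid\operatorname{supp}y=\tau,\ \|y\|=1,\ y_v\ge m_\tau\ \ \forall\,v\in\tau\}.$$
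Note that $Y_\tau$ depends only on the numbers attached to proper subsets of $\tau$.

**LEMMA 5.4.** There are finitely many polyhedral cones $Z$ with union $K$, and for each of them a vector $z^Z\in\mathbb R_+^V$ of norm $1$ whose support is a maximal member of $\Delta$, with the following property. For each nonzero $\xi\in K$, with $\tau=\operatorname{supp}t(\xi)$, there is $y\in Y_\tau$ such that
$$\|z^Z-y\|\le\varepsilon_\tau\min_{v\in\tau}y_v\qquad\text{for all }Z\text{ containing }\xi.\tag{5.4}$$

*Proof.* Let $\eta$ be the reciprocal of a positive integer, so small that $k\eta\le\varepsilon_\tau m_\tau$ for all $\tau$. Take a maximal member of $\Delta$, an ordering $v_1,\dots,v_d$ of it (so $d\le k+1$), and numbers $\beta_1,\dots,\beta_{d-1}\in\{0,\eta,\dots,1-\eta\}$. To these choices we associate the cone
$$Z\triangleq\Big\{\sum_{i=1}^du_ia_{v_i}\ \Big|\ u_1\ge0,\ \ \beta_iu_i\le u_{i+1}\le(\beta_i+\eta)u_i\ \ (i<d)\Big\}$$
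and the vector $z=z^Z$ supported on $\{v_1,\dots,v_d\}$ with
$$z_{v_1}=1,\qquad z_{v_{i+1}}=z_{v_i}\max\{\beta_i,\ \varepsilon_{\{v_1,\dots,v_i\}}\}.$$
Sorting the coordinates of a point shows that these cones have union $K$.

Let $0\neq\xi\in Z$ and $e=|\tau|$. The coordinates $u_i$ of $\xi$ are nonincreasing, so $\tau=\{v_1,\dots,v_e\}$. Define $y$ with support $\tau$ by
$$y_{v_1}=1,\qquad y_{v_{i+1}}=y_{v_i}\max\{u_{i+1}/u_i,\ \varepsilon_{\{v_1,\dots,v_i\}}\}\quad(i<e).$$
Then $y\in Y_\tau$. Moreover, $y$ does not depend on $Z$. Indeed, a tie $u_{i+1}=u_i$ contributes the factor $1$, and at a strict drop the set $\{v_1,\dots,v_i\}$ is determined by $\xi$.

For $i\le e$ we have $0\le y_{v_i}-z_{v_i}\le k\eta\le\varepsilon_\tau m_\tau$. If $e<d$, then $u_{e+1}=0<u_e$ forces $\beta_e=0$. The remaining coordinates of $z$ are then at most $\varepsilon_\tau z_{v_e}\le\varepsilon_\tau y_{v_e}$. Since $y_{v_e}=\min_{v\in\tau}y_v\ge m_\tau$, this proves (5.4). □

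**LEMMA 5.5.** Let $\gamma$ be a continuous selection on $D_R$, where $R\ge1$, and let $\ell$ be a labeling of $\gamma$. Then $\Gamma$ has a piecewise affine selection on $D$ in each of the following cases:

- (a) $D$ is bounded or $k=1$;
- (b) $\ell$ is $L$-regular for a constant $L\geq1$ with $R\ge(4L)^{k-1}$.

*Proof.* Call a nonempty $\tau\in\Delta$ *exceptional* if $\tau\subseteq V_\infty$ and $|\tau|\le k-1$. In case (a) there are no exceptional cones.

Let $T$ be the set of all $z\in\mathbb R^V_+$ with $\|z\|\le1$ whose support belongs to $\Delta$ and meets $V_0$. Define the continuous map $\psi:T\to E_R$ by
$$\psi_v(z)\triangleq Rz_v\quad(v\in V_\infty),\qquad\psi_v(z)\triangleq z_v\Big/\sum_{w\in V_0}z_w\quad(v\in V_0).$$
It preserves supports.

We choose the numbers $\varepsilon_\tau$ in order of increasing $|\tau|$. For exceptional $\tau$, put $\varepsilon_\tau=1/(4L)$. The nonempty subsets of such a $\tau$ are exceptional too, so $m_\tau\ge(4L)^{-(k-2)}$.

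Now let $\tau$ be nonexceptional. If $\tau$ meets $V_0$, then $Y_\tau\subseteq T$. Otherwise $\tau$ is a $k$-dimensional cone in the boundary of $\mathcal H$. It is then a proper face of exactly one cone $\tau\cup\{w\}$ of $\Sigma$, and this cone belongs to $\Delta$. All points of $T$ near $Y_\tau$ have support $\tau\cup\{w\}$. Hence $\psi$ extends continuously to $Y_\tau$, with $\psi(y)\in E_R$ equal to $Ry$ plus the $w$th unit vector.

In both situations, the support of $\psi(y)$ contains $\tau$ for every $y\in Y_\tau$. By (5.1), $J(\psi(y))$ is compatible at every $v\in\tau$. Since $\gamma$ is continuous and the $G_i$ are closed, $J(\psi(z))\subseteq J(\psi(y))$ for all $z\in T$ near $y$. The Lebesgue number lemma on the compact set $Y_\tau$ therefore gives $\varepsilon_\tau\in(0,1)$ such that, for every $y\in Y_\tau$,
$$\{\,\ell(\psi(z))\mid z\in T,\ \|z-y\|\le\varepsilon_\tau\,\}\quad\text{is compatible at every }v\in\tau.\tag{5.5}$$

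Apply Lemma 5.4 with these numbers. Give each cone $Z$ the label $i(Z)\triangleq\ell(\psi(z^Z))$, and put $I(\xi)\triangleq\{i(Z)\mid\xi\in Z\}$. We claim that
$$\xi\in K_{I(\xi)},\qquad\forall\,\xi\in K\setminus\{0\}.\tag{5.6}$$
Let $\tau=\operatorname{supp}t(\xi)$. If $\tau$ is nonexceptional, the claim follows from (5.1), (5.4) and (5.5).

If $\tau$ is exceptional, let $y$ be as in (5.4) and put $\mu=\min_{v\in\tau}y_v$. Then $R\mu\ge Rm_\tau\ge4L$. Let $z,z'$ be the vectors attached to two cones containing $\xi$. By (5.4),
$$\|\psi(z')-\psi(z)\|\le\max\Big\{\frac{R\mu}{2L},\,1\Big\}=\frac{R\mu}{2L},\qquad\psi_v(z)\ge\frac34R\mu\quad(v\in\tau).$$
Thus $\|\psi(z')-\psi(z)\|<\psi_v(z)/L$ for all $v\in\tau$. Fixing $z$ and using the regularity of $\ell$ at $\psi(z)$, we see that $I(\xi)$ is compatible at every $v\in\tau$. This proves (5.6).

Finally, take a simplicial fan covering $\mathcal H$ such that each $Z$ is a union of its cones. For each generator $a\in K$ of this fan, use (5.6) to choose $x(a)$ with $\mathrm{res}_i(a,x(a))=0$ for all $i\in I(a)$. Put $x(a)=0$ for the other generators, and extend $x(\cdot)$ linearly on each cone. If $\xi\in Z$, then the smallest cone containing $\xi$ lies in $Z$, so $i(Z)\in I(a)$ for each of its generators $a$. Hence $\mathrm{res}_{i(Z)}(\xi,x(\xi))=0$, and $p\mapsto x(p,1)$ is the required selection. □

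### 5.3. The main theorem.

We can now combine the three steps.

**THEOREM 5.6.** Let $\Gamma:\mathbb R^k\rightrightarrows\mathbb R^n$ be a polyhedral multifunction that has a continuous selection on its domain $D$. Then $\Gamma$ has a piecewise affine selection on every set $D\cap\mathbb B_R$, and exactly one of the following statements holds:

- **(A)** $\Gamma$ has a piecewise affine selection on $D$; in particular, $\Lambda$ is bounded.
- **(B)** $\Lambda(R)\asymp R^{1/j}$ for an integer $j$ with $1\le j\le k-1$, and a single selection on $D$ satisfies (5.3) with $\alpha=1/j$.

For every $k\ge2$, each of these values of $j$ occurs for the solution map of an AVI.

*Proof.* The first assertion is Lemma 5.5(a), applied to the restriction of $\Gamma$ to $\mathbb B_R$. Statements (A) and (B) clearly exclude each other. Suppose that (A) fails. Then $k\ge2$ by Lemma 5.5(a).

Let $\mathcal J$ be the set of integers $j\ge1$ for which some selection on $D$ satisfies (5.3) with $\alpha=1/j$. By the first assertion there is a Lipschitz selection on $D_1$. Applying Lemma 5.1, then Lemma 5.3 with $j=0$, and then Lemma 5.2 gives $1\in\mathcal J$.

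Suppose that $\mathcal J$ contains an integer $j\ge k$. By Lemma 5.1, a labeling of the corresponding selection on $D_R$ is $L$-regular with $L=O(R^{1/k})$. Then $R\ge(4L)^{k-1}$ for large $R$, and Lemma 5.5(b) yields (A), a contradiction. Hence $j\triangleq\max\mathcal J$ exists and is at most $k-1$. By the definition of $\mathcal J$, we have $\Lambda(R)=O(R^{1/j})$.

For the lower bound, let $R\ge1$ and consider any selection on $D\cap\mathbb B_{\kappa R}$ with Lipschitz constant $\lambda$. By Lemma 5.1, $E_R$ has a $\kappa_1(1+\lambda)$-regular labeling. If $R\ge(2\kappa_1(1+\lambda))^j$, then Lemmas 5.3 and 5.2 give $j+1\in\mathcal J$, which is false. Therefore
$$\Lambda(\kappa R)\ge\frac{R^{1/j}}{2\kappa_1}-1,\qquad\forall\,R\ge1.$$
This proves (B). The last assertion follows from Proposition 4.1, after adding parameters that do not enter the problem. □

**COROLLARY 5.7.** Under the assumptions of Theorem 5.6, each of the following conditions implies a piecewise affine selection on $D$:

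- (a) $\Gamma$ has a Lipschitz selection on $D$;
- (b) $k=1$, or $k\geq2$ and $\liminf_{R\to\infty}\Lambda(R)\,R^{-1/(k-1)}=0$;
- (c) the graph of $\Gamma$ is a cone.

*Proof.* Conditions (a) and (b) exclude (B). Under (c), the rescaling $\gamma\mapsto R\,\gamma(\cdot/R)$ shows that $\Lambda(R)=\Lambda(1)<\infty$, which also excludes (B). □

**Remarks.** Part (c) applies to the standard LCP with its constant vector as the parameter. This explains why no growth can appear in the setting of [7, Proposition 4.1]. Also, the proof that $1\in\mathcal J$ uses a continuous selection only on $D\cap\mathbb B_\kappa$. The existence of a continuous selection on $D$ is therefore settled on one ball, whose radius can be read off from the fan $\Sigma$. □

## 6. The Role of Convexity and Monotonicity.

In Proposition 4.1, a selection can choose among several branches. Convex values remove this choice, and with it the fractional exponents. The next result applies to every AVI with a positive semidefinite matrix, under any affine parameterization of $(q,b)$.

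**PROPOSITION 6.1.** In the setting of Theorem 5.6, suppose that every value $\Gamma(p)$ is convex. Then either (A) holds or $\Lambda(R)\asymp R$.

*Proof.* We first choose a convenient description of the graph. Consider the finitely many inequalities $g(p,x)\le0$, where $g$ is a row of some $\pm(B_ip+H_ix-d_i)$. For $p\in D$, the set $\Gamma(p)$ is a convex finite union of polyhedra, hence a polyhedron. Its affine hull and its facet-defining half-spaces are those of pieces $\{x\mid(p,x)\in G_i\}$ of the same dimension. Thus $\Gamma(p)$ is described by those of the inequalities that are valid on it.

By Fourier–Motzkin elimination, $D$ can be partitioned into finitely many relatively open polyhedra $U$, on each of which the set of valid inequalities is constant. Let $G_U$ be the polyhedron defined by these inequalities and by $p\in\operatorname{cl}U$. It is the closure of the part of the graph over $U$. We use the $G_U$ as the pieces in Section 5.1. Then every selection satisfies $(p,\gamma(p))\in G_U$ for $p\in U$, and $K_{\{U\}}$ is the closed cone generated by $U\times\{1\}$.

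For each generator $a_v\in K$, put $I(v)\triangleq\{U\mid a_v\in K_{\{U\}}\}$. If $I(v)$ is compatible at $v$ for every such $v$, then the interpolation at the end of the proof of Lemma 5.5, carried out on $\Sigma$, gives (A). For $v\in V_0$, compatibility follows by evaluating a continuous selection at the point represented by $a_v$.

So if (A) fails, there is a generator $a_v=(u,0)$ that does not belong to $K_{I(v)}$. Fix $p_U\in U$ for each $U\in I(v)$. Since $u$ is a recession direction of $\operatorname{cl}U$, we have $p_U+Ru\in U$ for all $R\ge0$. These points lie in a ball of radius $O(1+R)$, and their mutual distances do not depend on $R$.

Let a selection on that ball have Lipschitz constant $\lambda$, and let $x$ be its value at one of these points. Then $\mathrm{res}_U(Ra_v,x)\le C(1+\lambda)$ for all $U\in I(v)$, with $C$ independent of $R$. By (F1),
$$R\,\mathrm{dist}(a_v,K_{I(v)})=\mathrm{dist}(Ra_v,K_{I(v)})\le C'(1+\lambda).$$
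Hence $\Lambda$ grows at least linearly, and Theorem 5.6 completes the proof. □

**Example 6.2.** For $p\in\mathbb R\times\mathbb R_+$, consider the AVI in $(x,y)\in\mathbb R^2\times\mathbb R^2$ with mapping $(x,y)\mapsto(\mathbf 1+y,\,-x)$ and constraints
$$x\ge0,\quad x_1\ge-p_1,\quad x_2\ge p_1-1,\qquad y\ge0,\quad y_1+y_2=p_2.$$
Its matrix is skew-symmetric. Every solution has $x=([-p_1]_+,[p_1-1]_+)$, while $y$ maximizes $x^\top y$ over its segment. Thus $y_2=0$ for $p_1<0$ and $y_2=p_2$ for $p_1>1$, and $y_2\in[0,p_2]$ is arbitrary in between. The choice $y_2=p_2\min\{[p_1]_+,1\}$ gives a continuous selection, and $\Lambda(R)\asymp R$. □

In this example the right-hand side moves in a restricted way. When all feasible right-hand sides are allowed, as in [7, Theorem 5.6], a monotone problem cannot show any growth. Neither can the stationarity conditions of a possibly nonconvex quadratic program. The proof uses the invariants $Qx$ and $q^\top x$, which are familiar from the theory of monotone-plus problems [4].

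**PROPOSITION 6.3.** Let $Q$ be positive semidefinite or symmetric, and fix $q$ and $A$. If $b\mapsto\mathrm{SOL}(q,Q,P(b,A))$ has a continuous selection $x(b)$ on all of $\operatorname{dom}P(\bullet,A)$, then it has a piecewise affine selection there.

*Proof.* In both cases $\ker Q=\ker Q^\top$. Therefore every $x\in P(b,A)$ with
$$Qx=Qx(b)\quad\text{and}\quad q^\top x=q^\top x(b)$$
satisfies $(q+Qx(b))^\top(x-x(b))=0$ and is itself a solution. Suppose that $\chi(b)\triangleq(Qx(b),q^\top x(b))$ is Lipschitz continuous. By (F2), the least-norm such $x$ is then a Lipschitz selection, and Corollary 5.7(a) applies. It remains to prove that $\chi$ is Lipschitz continuous.

*The positive semidefinite case.* Let $\widehat x$ be any solution at $b$, let $v\in\mathbb R^n$, and put $x^\delta=x(b+\delta Av)$ for $\delta>0$. Then $x^\delta-\delta v\in P(b,A)$ and $\widehat x+\delta v\in P(b+\delta Av,A)$. Adding the two corresponding variational inequalities gives
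$$\delta\,v^\top Q(x^\delta-\widehat x)\ge(x^\delta-\widehat x)^\top Q(x^\delta-\widehat x)\ge0.$$
Divide by $\delta$ and let $\delta\downarrow0$. Since $v$ is arbitrary, the vector $d=x(b)-\widehat x$ satisfies $Qd=0$. As $x(b)$ and $\widehat x$ are both solutions, $(q+Q\widehat x)^\top d=0$, and hence $q^\top d=0$. So $(Qx,q^\top x)$ is constant on each solution set. Consequently $\chi$ is a single-valued polyhedral multifunction with convex domain, and (F2) applies.

*The symmetric case.* For each set $S$ of row indices of $A$, consider the affine set
$$W_S\triangleq\{(b,x,\mu)\mid q+Qx+A_S^\top\mu=0,\ A_Sx=b_S\}.$$
Every solution, together with a multiplier, belongs to some $W_S$. Suppose that $W_S$ projects onto the whole $b$-space, and let $(0,d,\nu)$ be a direction of $W_S$. There is another direction $(b',d',\nu')$ with $b'_S=\nu$. By symmetry,
$$\nu^\top\nu=\nu^\top A_Sd'=-d^\top Qd'=d^\top A_S^\top\nu'=0.$$
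Hence $Qd=0$, and $q^\top d=-(Qx+A_S^\top\mu)^\top d=0$ for $(b,x,\mu)\in W_S$. Thus $(Qx,q^\top x)$ is an affine function of $b$ on $W_S$.

The remaining sets $W_S$ project into finitely many hyperplanes, whereas $\operatorname{dom}P(\bullet,A)$ is convex with nonempty interior. By continuity, $\chi$ agrees at every point of this domain with one of finitely many affine functions. It is therefore Lipschitz continuous. □

## 7. Conclusion.

For a polyhedral multifunction of $k$ parameters with a continuous selection on its domain, the least Lipschitz constant on a ball of radius $R$ is either bounded or of one of the orders
$$R,\quad R^{1/2},\quad\dots,\quad R^{1/(k-1)}.$$
The bounded case is exactly the case of a global piecewise affine selection. All the listed orders occur for complementarity problems in which only the bounds move, and the fractional ones require nonconvex solution sets. Our proof does not provide a procedure for finding the exponent of a given problem, and the constants depend on the problem. It would be useful to identify further classes of matrices for which the exponent can be read from the data.

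## REFERENCES

[1] M. Aschenbrenner and A. Thamrongthanyalak. Michael's selection theorem in a semilinear context. *Advances in Geometry* 15: 293–313 (2015).

[2] X. Chen and S. Xiang. Implicit solution function of $P_0$ and Z matrix linear complementarity constraints. *Mathematical Programming* 128: 1–18 (2011).

[3] A.L. Dontchev and R.T. Rockafellar. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM Journal on Optimization* 6: 1087–1105 (1996).

[4] F. Facchinei and J.S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer (New York 2003).

[5] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis* 28: 1641–1705 (2018).

[6] M.S. Gowda and R. Sznajder. On the Lipschitzian properties of polyhedral multifunctions. *Mathematical Programming* 74: 267–278 (1996).

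[7] S. Han and J.S. Pang. Continuous selections of solutions to parametric variational inequalities. *SIAM Journal on Optimization* 34: 870–892 (2024).

[8] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49: 263–265 (1952).

[9] X. Li, K. Liu, and K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862 (2026).

[10] S.A. Melikhov. Lifting generic maps to embeddings. Triangulation and smoothing. arXiv:2011.01402 (2020).

[11] E. Michael. Continuous selections I. *Annals of Mathematics* 63: 361–382 (1956).

[12] A. Parusiński and A. Rainer. Definable Lipschitz selections for affine-set valued maps. arXiv:2306.09155 (2023).

[13] S.M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study* 14: 206–214 (1981).

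[14] S. Sokantika and A. Thamrongthanyalak. Definable continuous selections of set-valued maps in o-minimal expansions of the real field. *Bulletin of the Polish Academy of Sciences, Mathematics* 65: 97–105 (2017).

[15] Y. Wang and S. Hu. Properties on the KKT system of parametric quadratic minimization with a ball constraint. arXiv:2612.36863 (2026).
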